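# Approximate probabilistic verification of hybrid systems beyond bounded time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid automaton with non-linear mode dynamics becomes a Markov chain when its transitions are chosen at random. Gyori, Liu, Paul, Ramanathan and Thiagarajan showed that the automaton meets a time-bounded specification exactly when the chain does so almost surely. We extend this correspondence to all ω-regular specifications, under a reachability hypothesis that cannot be omitted: the specification has probability 1 iff the trajectories violating it form a meagre set. We then prove that the hypothesis is generic in two classes of automata whose vector fields point into a fixed ball. Among automata in which a mode change is always reachable, it holds on an open dense set, in every dimension. On this set, probability 1 is also equivalent to satisfaction by all fair trajectories, and finite simulations determine the verdict with exponentially small error. Among smooth automata with Morse–Smale modes, and for specifications over modes, it holds on a residual set. With at most two variables the Morse–Smale restriction is unnecessary.

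## 1 Introduction

Many questions about hybrid models of biological processes concern the long run. One wants to know whether a clock oscillates forever, or whether a cell recovers after every stimulus. Gyori et al. [1] proposed to analyze a hybrid automaton $H$ by randomizing its transitions, which yields a Markov chain $M$ that can be simulated. Their main theorem states that, for $\psi$ in bounded linear-time temporal logic (BLTL), all trajectories of $H$ satisfy $\psi$ iff $M$ satisfies $\psi$ with probability 1. It does not address long-run questions.

There are two obstacles to removing the time bound. First, a trajectory may ignore an enabled transition forever. So "all trajectories" must be replaced by a weaker notion that still makes no reference to probability. We use "all fair trajectories" and "all but a meagre set of trajectories". Second, even these notions can disagree with the chain. Section 7 gives a bounded automaton with one variable and linear modes, together with a property that has probability 1 although its models form a meagre set.

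We isolate a hypothesis that removes the second obstacle, and call the automata satisfying it *resolving*. For these we prove the correspondence for every ω-regular specification, and hence for full LTL (Theorem 1). The verdict is the same for a wide class of randomizations, including the finite simulation algorithm of [1].

We then show that the hypothesis is typical in two settings. In both, the vector fields point into a ball, and every state in the ball has an enabled transition.

(i) Suppose a mode change is reachable from every state, as is automatic when there are no self-loops. Then a uniform version of the hypothesis holds on an open dense set of vector fields, in every dimension and every $C^r$ topology, $1\le r\le\infty$ (Theorem 3). Individual modes may be chaotic, and specifications may contain thresholds on the variables. The uniform version also reduces each ω-regular specification to BLTL with exponentially small error, which gives a statistical model checking (SMC) procedure (Theorem 2).

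(ii) Suppose the system may stay in a mode forever, but the modes are smooth and Morse–Smale. Then, for specifications over modes, the hypothesis holds on a residual set. With one or two variables this set is residual among all smooth automata on the ball (Theorem 4).

### 1.1 Related work

The later account [2] of the method of [1] also works with a bounded horizon. For finite Markov chains, probability 1 is captured by a suitable fairness notion [3] and by Baire category [4]. Bertrand et al. [5] proved the agreement of measure and category for timed automata. They cover safety properties in general, and ω-regular properties for almost-surely fair automata, which include the single-clock and weak reactive ones. Nazeri et al. [6] recently introduced topological fairness for continuous-state systems with additive noise. They prove that it is sound for almost-sure satisfaction and show that it can be incomplete. Our fairness notion combines the ideas of [3] and [6]. We know of no earlier completeness theorem for non-linear hybrid automata without resets.

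Our use of states that cannot reach a target, applied twice, comes from decisive Markov chains [7,8]. For hybrid systems, Bouyer et al. [9] establish decisiveness when every cycle contains a strong reset. Our automata have no resets, and a step supplies only one random real number.

Accessibility is a standard tool in the ergodic theory of Markov chains [10] and of randomly switched flows [11,12]. Section 6 uses the bracket condition of Sussmann and Jurdjevic [13]. It adapts Krener's rank argument [14] to guarded transitions and proves a variant of Lobry's genericity theorem [15]. Guessing the recurrent part of a run from a finite window is an idea used for finite chains by Daca et al. [16].

## 2 Hybrid automata

We use the model of [1]. There are $n$ real variables. A *guard* is an open subset of $\mathbb R^n$ built from strict bounds $c<x_i$ and $x_i<c$ by conjunction and disjunction.

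**Definition 1.** A hybrid automaton is a tuple $H=(Q,q_{in},\{F_q\}_{q\in Q},E,\mathrm{INIT})$, where

- $Q$ is a finite set of modes and $q_{in}\in Q$;
- $F_q$ is a $C^1$ vector field on $\mathbb R^n$ with a globally defined flow $\Phi_q^t$;
- $E$ is a finite set of edges $(q,g,q')$, with $g$ a guard;
- $\mathrm{INIT}$ is a non-empty bounded open box.

A *state* is a pair $s=(q,v)\in Q\times\mathbb R^n$, and a *move* is a pair $m=(e,t)\in E\times(0,1)$. Finite sets carry the discrete topology. For $e=(q,g,q')$, the move is *enabled* at $(q,v)$ if $\Phi_q^t(v)\in g$. It then leads to
$$(q',f_m(v)),\qquad f_m=\Phi_{q'}^{1-t}\circ\Phi_q^t .$$
It is a *mode change* if $q'\ne q$. Each $f_m$ is a $C^1$ diffeomorphism, and the set $\mathcal E$ of pairs $(s,m)$ with $m$ enabled at $s$ is open.

A *path* from $s$ is a finite, possibly empty, sequence of successively enabled moves. We write $\mathrm{Reach}(s)$ for the set of final states of such paths. A path remains a path, and its states vary continuously, under small changes of its first value and its times. We assume that some move is enabled at every state reachable from $\{q_{in}\}\times\mathrm{INIT}$. This is needed to define the chain.

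We fix a finite set $AP$ of atomic propositions. Each is a set of modes, or a threshold $x_i<c$ or $x_i>c$. The *label* $L(s)$ is the set of propositions true at $s$. A state is *singular* if it lies on the hyperplane of a threshold in $AP$. The label is constant near every other state.

### 2.1 Trajectories

A *trajectory* consists of $v_0\in\mathrm{INIT}$ and an infinite sequence $m_0,m_1,\dots$ of moves successively enabled from $s_0=(q_{in},v_0)$. Its states are $s_k=(q_k,v_k)$, and its *limit states* are the limits of convergent subsequences of $(s_k)$. It is *robust* if no $s_k$ is singular.

The set $TRJ$ of trajectories is a $G_\delta$ subset of $\mathrm{INIT}\times(E\times(0,1))^{\mathbb N}$, so it is a Baire space. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre.

A *monitor* is a complete deterministic finite automaton $(A,a_0,\sigma)$ over $2^{AP}$. It turns a trajectory into a *run* of *extended states* $z_k=(s_k,a_k)$, where $a_{k+1}=\sigma(a_k,L(s_k))$. Paths from extended states are defined in the same way. Such a path is *robust* if none of its states, except possibly the last, is singular. Small perturbations of a robust path are robust and have the same monitor states.

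**Definition 2.** A trajectory is *fair* if it is robust and the following holds for every monitor. Whenever $z$ is a subsequential limit of $(z_k)$ and $m$ is enabled at $z$, the pair $(z,m)$ is a subsequential limit of $(z_k,m_k)$.

## 3 The Markov chain approximation

Let $\mu$ denote Lebesgue measure, also on $E\times(0,1)$, and let $En(s)$ be the set of moves enabled at $s$. In [1], $v_0$ is uniform on $\mathrm{INIT}$. An edge is chosen in proportion to the time for which it is enabled, and then one of those times is chosen uniformly. This amounts to choosing a move uniformly from $En(s)$. We allow more general rules.

**Definition 3.** A *sampler* draws $v_0$ uniformly from $\mathrm{INIT}$. At state $s$ it draws a move from a density on $En(s)$, which may depend measurably on the history. We require, uniformly in the history:

- **(S1)** The density is bounded away from $0$ as $(s,m)$ ranges over any compact subset of $\mathcal E$.
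- **(S2)** The density is bounded above as $s$ ranges over any compact set of states with $En(s)\neq\emptyset$.

The uniform rule is a sampler, since $\mu(En(s))$ is lower semicontinuous, at most $|E|$, and positive when $En(s)\ne\emptyset$.

The simulation algorithm of [1] is also a sampler. It draws $J\ge1$ uniform times $t_1,\dots,t_J$ and picks uniformly one of the $\nu$ enabled moves at those times. We let it redraw if $\nu=0$. Its density at an enabled move $(e,t)$ is $J\,\mathbb E[1/\nu\mid t_1=t]/\Pr(\nu>0)$, which lies between $1/|E|$ and $J|E|/\mu(En(s))$.

We fix a sampler, and write $M$ for the resulting process and $\Pr$ for its law on $TRJ$. Recording only the sequence of edges gives a tree-shaped Markov chain as in [1]. (Formula (3) there does not weight a value by the probability of choosing the edge from it, so its numerical probabilities can differ from those of the simulation. We follow the simulation. The bounded correspondence depends only on which paths have positive probability and is unaffected.)

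**Lemma 1.**

1. Every non-empty open subset of $TRJ$ has positive probability.
2. If $Z\subseteq\mathbb R^n$ is a null set, then almost surely no $v_k$ lies in $Z$.
3. Almost every trajectory is fair.

*Proof.* Let $\tau$ lie in an open set. For some $k$ and $\varepsilon>0$, changing $v_0$ and the first $k$ times of $\tau$ by at most $\varepsilon$ gives paths all of whose continuations lie in the set. The pairs $(s,m)$ along these paths range over a compact subset of $\mathcal E$. The first part now follows from (S1).

The tuple $(v_0,m_0,\dots,m_{k-1})$ has a density. For fixed moves, $v_k$ is the image of $v_0$ under a $C^1$ diffeomorphism. Fubini's theorem gives the second part. In particular, almost every trajectory is robust.

For the third part, fix a monitor. The open set of pairs $(z,m)$ with $m$ enabled at $z$ has a countable base of product sets $U\times I$ with compact closure inside it. By (S1), at each visit to $U$ the next move lies in $I$ with conditional probability bounded away from $0$. By the conditional Borel–Cantelli lemma, almost surely, if $U$ is visited infinitely often then so is $U\times I$. There are countably many such sets and countably many monitors. ∎

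## 4 Relating the infinite behaviors of $H$ and $M$

An ω-regular specification $\psi$ is given by a monitor and a family of *accepting* subsets of $A$. A trajectory satisfies $\psi$ if the set of monitor states occurring infinitely often in its run is accepting. Every LTL formula has such a presentation [17]. We write $M\models\psi$ if $\Pr(\psi)=1$.

A *trap* is an open set $T$ of non-singular states with a common label, such that every state of $T$ has an enabled move and every such move leads into $T$.

**Definition 4.** A state $s$ is *resolving* if the closure of $\mathrm{Reach}(s)$ has an interior point, or $\mathrm{Reach}(s)$ meets a trap. The automaton $H$ is *resolving* if, under every sampler, almost every trajectory has a resolving limit state. It is *uniformly resolving* if some compact set of resolving states contains all states of all trajectories.

A uniformly resolving automaton is resolving, since all its trajectories have resolving limit states.

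### 4.1 The correspondence result

Fix the monitor of $\psi$, and let $O$ be an open set of extended states. Let $\mathrm{Pre}(O)\supseteq O$ be the set of extended states with a robust path into $O$. It is open. Let $O^\perp$ be the complement of its closure, and put
$$\mathrm{Dec}(O)=\{s:\ (s,a)\in \mathrm{Pre}(O)\cup O^\perp\text{ for every }a\in A\}.$$
Call $O$ *saturated* if, for every trap $T$ and every $a\in A$, the set $T\times\{a\}$ is contained in $O$ or disjoint from it.

**Lemma 2.** Let $O$ be open and saturated.

1. $O^\perp$ is open, saturated and disjoint from $O$. The run of a robust trajectory never leaves $O^\perp$ after entering it.
2. $\mathrm{Dec}(O)$ is reachable from every resolving state.
3. If a fair trajectory has a resolving limit state, then its run visits $O$ infinitely often or enters $O^\perp$.

*Proof.* Clearly $O^\perp$ is open and disjoint from $O$. Let $T$ be a trap. From each point of $T\times\{a\}$ there are paths of every length. All are robust, and their monitor states depend only on $T$ and $a$. As $O$ is saturated, $T\times\{a\}$ is contained in $\mathrm{Pre}(O)$ or disjoint from it. In the latter case it lies in $O^\perp$, being open. Hence $O^\perp$ is saturated, and $\mathrm{Dec}(O)$ contains every trap.

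Let $m$ be enabled at a non-singular $z\in O^\perp$. Choose a neighborhood $U\subseteq O^\perp$ of $z$, open and without singular states, on which the label and the monitor state are constant and $m$ is enabled. The move carries $U$ onto an open set $U'$. If $U'$ met $\mathrm{Pre}(O)$, so would $U$. Thus $U'\subseteq O^\perp$, which completes the first part.

The set $\mathrm{Pre}(O)\cup O^\perp$ is the complement of the boundary of an open set, so it is open and dense. Since $A$ is finite, $\mathrm{Dec}(O)$ is open and dense too. It therefore meets every set whose closure has an interior point. It also contains every trap, and the second part follows.

For the third part, suppose $(z_k,m_k)\to(z,m)$ along a subsequence, and $m$ leads from $z$ to $z'=(s',a')$. Then $s_{k+1}\to s'$ along it, and $z_{k+1}\to z'$ if $z$ is non-singular. Also, as $A$ is finite, every limit state is the first component of a limit point of the run. So by fairness the limit states are closed under paths, and the limit points of the run are closed under robust paths.

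By the second part some limit state lies in $\mathrm{Dec}(O)$. Hence the run has a limit point in $\mathrm{Pre}(O)\cup O^\perp$, and therefore one in $O\cup O^\perp$. Both sets are open, so one of them is visited infinitely often. ∎

For $b\in A$, let $O_b$ be the set of extended states with monitor state $b$. It is open and saturated. For $R\subseteq A$ define
$$\mathrm{Fin}_b=O_b^\perp,\qquad \mathrm{Rec}_b=\mathrm{Fin}_b^\perp,\qquad W_R=\bigcap_{b\in R}\mathrm{Rec}_b\cap\bigcap_{b\notin R}\mathrm{Fin}_b .$$
Let $\Omega_R$ be the set of trajectories whose run has a robust finite prefix ending in $W_R$. It is open.

**Theorem 1.** Let $H$ be resolving and let $\psi$ be ω-regular. For every sampler, the following are equivalent.

1. $M\models\psi$.
2. The trajectories of $H$ that violate $\psi$ form a meagre set.
3. Every fair trajectory with a resolving limit state satisfies $\psi$.
4. $\Omega_R=\emptyset$ for every non-accepting $R$.

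In particular, whether $M\models\psi$ does not depend on the sampler. If $H$ is uniformly resolving, (3) says that every fair trajectory satisfies $\psi$.

*Proof.* Call a trajectory *good* if it is fair and has a resolving limit state. Almost every trajectory is good.

Consider a good trajectory and $b\in A$. By Lemma 2(3) for $O=\mathrm{Fin}_b$, its run enters $\mathrm{Fin}_b$ or $\mathrm{Rec}_b$. These sets are disjoint and are never left, so it enters exactly one. If it enters $\mathrm{Fin}_b$, then $b$ occurs finitely often. Otherwise Lemma 2(3) for $O=O_b$ shows that $b$ occurs infinitely often. Thus a good trajectory lies in exactly one $\Omega_R$, and this $R$ is its set of infinitely recurring monitor states.

This gives (4) ⇒ (3), and (3) ⇒ (1) is immediate. If (4) fails for $R$, then $\Omega_R$ has positive probability by Lemma 1(1), and its good members violate $\psi$. Hence (1) ⇒ (4).

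It remains to prove (2) ⇔ (4). Let $\Gamma_R$ be the set of robust trajectories in $\Omega_R$ along which every $b\in R$ occurs infinitely often. Their recurring set is exactly $R$, because their runs enter $\mathrm{Fin}_b$ for each $b\notin R$. Robustness is a $G_\delta$ condition, and having a robust prefix of length at least $k$ that ends in $O_b$ is an open condition. So $\Gamma_R$ is a $G_\delta$ set. It has full measure in $\Omega_R$, so it is dense in $\Omega_R$ by Lemma 1(1). For the same reason the open set $\bigcup_R\Omega_R$ is dense in $TRJ$. It follows that $\bigcup_R\Gamma_R$ is residual.

If (4) holds, all members of this union satisfy $\psi$. If (4) fails for $R$, then $\Gamma_R$ is a non-meagre set of violating trajectories. ∎

Condition (4) shows that failure of any ω-regular specification is witnessed by a finite path.

For a BLTL formula, every robust violating trajectory has a neighborhood of violating trajectories, and the robust trajectories form a residual set. So (2) then says that all robust trajectories satisfy $\psi$, which means all trajectories when $AP$ has no thresholds. For resolving automata, the correspondence theorems of [1] are therefore the bounded case of Theorem 1.

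## 5 The SMC procedure

Throughout this section $H$ is uniformly resolving. We first make Lemma 2(3) quantitative.

**Lemma 3.** For every open saturated $O$ there are $k_0\ge1$ and $p\in(0,1)$ such that, given any history, the run visits $O\cup O^\perp$ within the next $k_0$ steps with probability at least $p$.

*Proof.* Let $s$ lie in the compact set of Definition 4. Choose a path $\pi$ from $s$ to some $s'\in\mathrm{Dec}(O)$. For each $a\in A$ choose a robust path $\pi_a$, possibly empty, from $(s',a)$ into $O\cup O^\perp$.

Consider the plan of following $\pi$ and then $\pi_a$, where $a$ is the monitor state reached after $\pi$. There are finitely many $\pi_a$, and the target is open. Hence there are a compact neighborhood $U$ of $s$ and $\varepsilon>0$ such that the plan leads into $O\cup O^\perp$ from all of $U\times A$, even if each time is changed by up to $\varepsilon$. The path $\pi$ need not be robust, since the plan provides for every $a$.

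By (S1), the probability of following the plan to within $\varepsilon$ is bounded away from $0$ on $U$. Finitely many such neighborhoods cover the compact set. ∎

Let $\psi_K$ state that $\{a_K,a_{K+1},\dots,a_{2K}\}$ is accepting. It depends only on the first $2K$ labels. It is thus expressible in BLTL, where "next $\varphi$" can be written as $(\varphi\wedge\mathbf G^{\le1}\varphi)\vee(\neg\varphi\wedge\mathbf F^{\le1}\varphi)$. We use it to test $H_0:\Pr(\psi)=1$ against $H_1:\Pr(\psi)<1-\delta$.

> **Algorithm 1** (hypothesis test with parameters $N$ and $K$)
>
> 1. For $i=1,\dots,N$, simulate $2K$ steps of a fresh trajectory. If it violates $\psi_K$, return $H_1$.
> 2. Return $H_0$.

**Theorem 2.** Let $H$ be uniformly resolving and let $\psi$ be ω-regular. There are $C\ge1$ and $\lambda\in(0,1)$, depending on $H$, $\psi$ and the sampler, such that
$$\Pr(\psi\text{ and }\psi_K\text{ disagree})\le C\lambda^K\quad\text{for all }K.$$
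Consequently, for $\alpha,\delta\in(0,1)$, Algorithm 1 errs with probability at most $\alpha$ under either hypothesis, provided that
$$N\ge\frac{\log(\alpha/2)}{\log(1-\delta)},\qquad K\ge\frac{\log(2CN/\alpha)}{\log(1/\lambda)} .$$

*Proof.* Choose $k_0$ and $p$ in Lemma 3 that serve all the sets $O_b$ and $\mathrm{Fin}_b$. Outside an event of probability at most $2|A|(1-p)^{\lfloor K/k_0\rfloor}$, the trajectory is robust and, for every $b$:

- the run is in $\mathrm{Fin}_b\cup\mathrm{Rec}_b$ at time $K$;
- the run visits $O_b\cup\mathrm{Fin}_b$ between times $K$ and $2K$.

If the run is in $\mathrm{Fin}_b$ at time $K$, then $b$ does not occur from that time on. If it is in $\mathrm{Rec}_b$, it never visits $\mathrm{Fin}_b$. Then $b$ occurs in the window and, almost surely, infinitely often. So the window contains exactly the recurring monitor states, which proves the bound.

With probability at least $1-NC\lambda^K\ge1-\alpha/2$, the formulas agree on all $N$ samples. Under $H_0$ all samples satisfy $\psi$ almost surely. Under $H_1$ they all do so with probability at most $(1-\delta)^N\le\alpha/2$. ∎

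We do not compute $C$ and $\lambda$. Without them one can still decide $M\models\psi$ in the limit. Test the $i$-th sample against $\psi_{K_i}$ with $K_i=\lceil\log^2(i+1)\rceil$, and at stage $j$ answer "yes" iff samples $j,\dots,2j$ all pass. Since $\sum_i\lambda^{K_i}<\infty$, almost surely only finitely many samples are misjudged. If $\Pr(\psi)<1$, then also $\sum_j\Pr(\psi)^{j+1}<\infty$. By the Borel–Cantelli lemma, almost surely all but finitely many answers are correct.

## 6 Generic automata

Fix $Q$, $q_{in}$, $E$, $\mathrm{INIT}$ and a closed ball $D\supseteq\mathrm{INIT}$. For $1\le r\le\infty$, let $\mathcal V^r$ be the set of tuples $(F_q)\in C^r(D,\mathbb R^n)^Q$ such that each $F_q$ points strictly inward on $\partial D$ and each state of $Q\times D$ has an enabled move. By compactness $\mathcal V^r$ is open, so it is a Baire space. We extend the fields to $\mathbb R^n$ with compact support. Trajectories stay in $D$, so the extension plays no role.

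The *rank* of a path is the rank of the derivative of its final value with respect to its times. Adding moves at the front does not lower the rank. Neither does adding moves at the end, as each $f_m$ is a diffeomorphism. Small changes of the times, the first value, or the fields in the $C^1$ topology also do not lower it.

A state is *regular* if some path from it has rank $n$. Its reachable set then has an interior point. So a regular state is resolving, whatever $AP$ is.

For smooth fields put $\mathrm{ad}_FY=[F,Y]=DY\,F-DF\,Y$. Let $\mathcal L(F,F')$ be the smallest Lie algebra of vector fields that contains $F-F'$ and is closed under $\mathrm{ad}_F$. It is generated by the fields $\mathrm{ad}_F^k(F-F')$, $k\ge0$. It is symmetric in $F$ and $F'$, because $\mathrm{ad}_{F'}=\mathrm{ad}_F-\mathrm{ad}_{F-F'}$. The *bracket condition* holds at $v$ if the values at $v$ of the fields in $\mathcal L(F,F')$ span $\mathbb R^n$.

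Let $\mathcal P$ be the space of polynomial vector fields of degree less than $2n$.

**Lemma 4.** Let $F$ and $F'$ be smooth vector fields on $\mathbb R^n$.

1. For almost every $(P,P')\in\mathcal P^2$, the pair $(F+P,F'+P')$ satisfies the bracket condition at every point.
2. Let $Z$ be a countable union of smooth submanifolds of dimension less than $n$. For almost every $P\in\mathcal P$, every solution of $\dot x=(F+P)(x)$ lies in $Z$ at only countably many times.

*Proof.* We use a dimension count. Let $Y$ be a manifold and $\Theta$ a smooth submersion defined on an open subset of $Y\times\mathcal P$. Let $S$ be a submanifold of the target, of codimension greater than $\dim Y$. Then $\Theta^{-1}(S)$ has dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. The same holds with $\mathcal P^2$ in place of $\mathcal P$.

Write $\bar F=F+P$ and $\bar F'=F'+P'$. At a point $v$ with $\bar F(v)\ne0$, choose a linear form $\ell$ with $\ell(\bar F(v))=1$, and put
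$$P_{j,w}(x)=\ell(x-v)^j\,w/j!\qquad(0\le j<2n,\ w\in\mathbb R^n).$$

For the first part, fix $P$. On $\{\bar F\ne0\}\times\mathcal P$ consider the $n\times2n$ matrix
$$\Theta(v,P')=\big(\mathrm{ad}_{\bar F}^k(\bar F-\bar F')(v)\big)_{0\le k<2n}.$$
The vector $\mathrm{ad}_{\bar F}^kP_{j,w}(v)$ is $0$ for $k<j$ and is $w$ for $k=j$. So $\Theta$ is a submersion. The matrices of rank $d<n$ form a submanifold of codimension $(n-d)(2n-d)>n$. Hence, for almost every $P'$, the bracket condition holds wherever $\bar F\ne0$.

The pairs $(P,P')$ for which this fails form a σ-compact set, which is null by Fubini's theorem. By symmetry, for almost every pair the condition also holds wherever $\bar F'\ne0$. The dimension count for $(\bar F(v),\bar F'(v))\in\mathbb R^{2n}$ shows that almost every pair has no common zero.

For the second part, cover $Z$ by countably many hypersurfaces $Y=\{h=0\}$, with $h$ smooth on an open set and $dh\ne0$. It suffices to treat one of them. As $\dim Y=n-1$, the dimension count for $\bar F(v)\in\mathbb R^n$ shows that $\bar F$ has no zero on $Y$ for almost every $P$.

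On the part of $Y\times\mathcal P$ where $\bar F(v)\ne0$, consider the iterated directional derivatives
$$\Theta(v,P)=(\bar F^kh(v))_{1\le k\le n}.$$
The derivative of the $k$-th entry in the direction $P_{j,w}$ is $0$ for $k\le j$ and is $dh_v(w)$ for $k=j+1$. So $\Theta$ is a submersion, and for almost every $P$ it has no zero on $Y$. Every zero of $h$ along a solution then has order at most $n$, and is therefore isolated. ∎

**Lemma 5.** Suppose the fields are smooth and $(F_q,F_{q'})$ satisfies the bracket condition on $D$ whenever $q\ne q'$. Let a path from $s\in Q\times D$ have rank $d<n$ and end at a state where a mode change is enabled. Then some path from $s$ that ends with a mode change has rank greater than $d$.

*Proof.* Vary $d$ suitable times of the path slightly. The final value sweeps out an embedded $d$-dimensional manifold $\Sigma$. After shrinking $\Sigma$, there are an edge $e$ from $q$ to $q'\ne q$ and an open interval $I$ such that $(e,t)$ is enabled on $\{q\}\times\Sigma$ for all $t\in I$. Differentiation gives
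$$\partial_tf_{(e,t)}(y)=Df_{(e,t)}(y)\,Y_t(y),\qquad Y_t=(\Phi_q^t)^*(F_q-F_{q'}),$$
where the star denotes pullback.

Suppose none of the extended paths has rank greater than $d$. Then $Y_t$ is tangent to $\Sigma$ for all $t\in I$. So are its derivatives in $t$, which are the fields $(\Phi_q^t)^*\mathrm{ad}_{F_q}^k(F_q-F_{q'})$. Thus the generators of $\mathcal L(F_q,F_{q'})$ are tangent to $\Phi_q^t(\Sigma)$, and so are all their brackets. As $d<n$, this contradicts the bracket condition. ∎

### 6.1 Live automata

Call a tuple in $\mathcal V^r$ *live* if every state of $Q\times D$ can reach a state where a mode change is enabled. By compactness this is an open condition. If $E$ has no self-loops, every tuple is live.

**Theorem 3.** Let $n\ge1$ and $1\le r\le\infty$. The tuples for which every state of $Q\times D$ is regular form an open dense subset of the live tuples in $\mathcal V^r$. The corresponding automata are uniformly resolving for every $AP$, so Theorems 1 and 2 apply to them.

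*Proof.* A path of positive rank contains a mode change, so these tuples are live. Regularity is an open condition on the state and the fields jointly. Openness follows because $Q\times D$ is compact.

For density, approximate a live tuple by a smooth one. By Lemma 4(1), adding suitable arbitrarily small polynomial fields gives a live tuple satisfying the hypothesis of Lemma 5. Given $s$, take a path from $s$ of maximal rank. By liveness it extends, without loss of rank, to a state where a mode change is enabled. By Lemma 5 its rank is $n$. ∎

### 6.2 Automata that may stay in a mode

Without liveness there can be non-resolving states that persist under perturbation. An example is a saddle lying outside the closures of all guards of mode changes, with an unstable branch that enters such a guard. We must show that trajectories almost never converge to the set of such states. In this subsection $AP$ contains no thresholds.

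A *critical element* of a field is an equilibrium or a closed orbit. An inward-pointing field on $D$ is *Morse–Smale* if its non-wandering set consists of finitely many hyperbolic critical elements, with transverse stable and unstable manifolds. We use the following classical facts [18,19,20]. They pass from the sphere to $D$ by extending the field with one source outside $D$.

- Morse–Smale fields form an open set. Under small perturbations their critical elements move continuously and no new ones appear.
- For $n\le2$, Morse–Smale fields are dense in the $C^\infty$ topology.
- For a Morse–Smale field $F_q$, let $\mathcal B_q\subseteq D$ be the union of the basins of its attracting critical elements. The condition $v\in\mathcal B_q$ is open in $v$ and $F_q$ jointly. The rest of $D$ lies in the other stable manifolds, and hence in countably many submanifolds of dimension less than $n$.

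Let $\mathcal M\subseteq\mathcal V^\infty$ be the open set of tuples of Morse–Smale fields. Let $g_q$ be the union of the guards of the edges from $q$ to other modes.

**Lemma 6.** The following hold on a residual subset of $\mathcal M$, for all modes $q$ and all $q'\ne q$.

1. Each critical element of $F_q$ meets $g_q$ or is disjoint from $\overline{g_q}$.
2. Each forward orbit of $F_q$ in $D$ lies in $\partial g_q$ only for a null set of times.
3. Each orbit segment of $F_q$ in $D$ of positive duration meets $\mathcal B_{q'}$.
4. $(F_q,F_{q'})$ satisfies the bracket condition on $D$.

*Proof.* Condition (1) is open. For density, translate $F_q$ by a small vector $c$, which translates its critical elements. The condition fails for $\gamma+c$ only if $c$ lies on the boundary of the open set $g_q-\gamma=\{x-y:x\in g_q,\ y\in\gamma\}$. That boundary is nowhere dense.

For (2), the measure of $\{t\in[0,1]:\Phi_q^t(v)\in\partial g_q\}$ is upper semicontinuous in $(F_q,v)$. Requiring it to be less than $1/j$ for all $v\in D$ is therefore an open condition. It is dense by Lemma 4(2), since $\partial g_q$ lies in finitely many hyperplanes. Now intersect over $j\ge1$.

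For (3), requiring all segments of duration $1/j$ to meet $\mathcal B_{q'}$ is open, by compactness. It is dense by Lemma 4(2), applied to $F_q$ with $F_{q'}$ held fixed. Again intersect over $j$.

Condition (4) is open by compactness and dense by Lemma 4(1). ∎

**Theorem 4.** Suppose $AP$ contains no thresholds. The automata in a residual subset of $\mathcal M$ are resolving, so Theorem 1 applies to them. If $n\le2$, this subset is residual in all of $\mathcal V^\infty$.

*Proof.* For $n\le2$ the set $\mathcal M$ is open and dense, so it suffices to prove the first claim. Take a tuple as in Lemma 6 and any sampler.

Let $\mathcal R$ be the set of states of $Q\times D$ that are regular or can reach a trap. Its members are resolving. It is open in $Q\times D$, and it contains every state of $Q\times D$ that can reach it. Let $B$ be its compact complement.

*Step 1: if $v\in\mathcal B_q$, then $(q,v)$ can reach a trap or a state where a mode change is enabled.*

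Suppose the second alternative fails. Then all moves follow $F_q$. The forward orbit of $v$ misses $g_q$ at non-integer times, and so at all times, as $g_q$ is open. The attracting element $\gamma$ to which it converges therefore misses $g_q$. By Lemma 6(1), $\gamma$ misses $\overline{g_q}$. Hence $\gamma$ has an open forward-invariant neighborhood $V\subseteq D$ disjoint from $g_q$. The set $\{q\}\times V$ is a trap, and $(q,v)$ reaches it.

*Step 2: every state $s\in Q\times D$ at which a mode change is enabled lies in $\mathcal R$.*

Suppose $s$ reaches no trap. Among the paths from $s$ that end with a mode change, take one of maximal rank, ending in mode $q'$. By Lemma 6(3), we can perturb its last time so that the change occurs at a point of $\mathcal B_{q'}$, without lowering the rank. The final value then lies in $\mathcal B_{q'}$ too. By Step 1 the path extends to a state where a mode change is enabled. By Lemma 5 and maximality its rank is $n$, so $s$ is regular.

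Steps 1 and 2 show that
$$(q,v)\in B\ \Longrightarrow\ v\notin\mathcal B_q\ \text{ and }\ \Phi_q^t(v)\notin g_q\text{ for all }t\ge0.\tag{1}$$
A trajectory with no limit state in $\mathcal R$ eventually stays in any given neighborhood of $B$. We show that such trajectories have probability $0$.

*Step 3: trajectories with finitely many mode changes.*

By Lemma 1(2), almost surely $v_k\in\mathcal B_q$ for all $k$ and $q$. If such a trajectory eventually stays in mode $q$, its limit states lie on an attracting critical element of $F_q$. By (1) they belong to $\mathcal R$.

*Step 4: trajectories with infinitely many mode changes.*

Let $S$ be the closed set of states $(q,v)\in Q\times D$ such that $\Phi_q^t(v)\in\overline{g_q}$ for some $t\in[0,1]$. No mode change is enabled outside $S$.

Let $(q,v)\in B\cap S$. By (1), a critical element through $v$ would miss $g_q$ and meet $\overline{g_q}$, contrary to Lemma 6(1). So $v$ is wandering: it has a neighborhood $V$ in $D$ with $\Phi_q^t(V)\cap V=\emptyset$ for all large $t$. Cover the compact set $B\cap S$ by finitely many such sets $\{q\}\times V$. This gives an open set $U\supseteq B\cap S$ and an integer $n_0\ge1$ such that every sequence $(q,\Phi_q^k(v))_{k\ge0}$ visits $U$ at most $n_0$ times.

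Put
$$w(q,v)=\mu\{t\in[0,1]:\Phi_q^t(v)\in\overline{g_q}\}.$$
This function is upper semicontinuous. It vanishes on $B$, by (1) and Lemma 6(2). By (S2) there is a constant $c$ such that a mode change at $s$ has conditional probability at most $c\,w(s)$. The set
$$B'=\big((Q\times D)\setminus S\big)\ \cup\ \{s\in U:\ c\,w(s)<1/(2n_0)\}$$
is an open neighborhood of $B$ in $Q\times D$.

Until its next mode change, a trajectory follows a single flow. While it remains in $B'$, it therefore has at most $n_0$ opportunities to change mode, each of probability at most $1/(2n_0)$. Given any history, the probability of making another mode change before leaving $B'$ is thus at most $1/2$.

Iterating, for each $k$ the probability of staying in $B'$ from time $k$ on while changing mode infinitely often is $0$. Together with Step 3, this shows that almost every trajectory has a limit state in $\mathcal R$. ∎

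## 7 A case study

We show that the hypothesis of Theorem 1 cannot be omitted, even for a bounded automaton with linear modes and no self-loops. Take $n=1$ and modes $q_1,q_2,q_3$, with
$$F_{q_1}(x)=F_{q_3}(x)=-2x,\qquad F_{q_2}(x)=x.$$
The edges $q_1\to q_2$ and $q_3\to q_1$ are always enabled. The edge $q_2\to q_1$ has guard $x<2$, and the edge $q_2\to q_3$ has guard $x>1$. We start in $q_1$ with $\mathrm{INIT}=(1,2)$.

By induction, the values are positive and are less than $2$, $2\mathrm e$ and $2\mathrm e^2$ in the three modes respectively. A round $q_1\to q_2\to q_1$ with times $t,t'$ multiplies $x$ by
$$\mathrm e^{1-3t}\,\mathrm e^{3t'-2}=\mathrm e^{3(t'-t)-1}.$$
Let $\psi=\mathbf F\mathbf G\,\neg q_3$.

**The models of $\psi$ form a meagre set.** From $(q_1,x)$ with $x>0$, take $t=1/10$. Then either the edge to $q_3$ is enabled, or we can return to $q_1$ with $t'=9/10$ and multiply $x$ by $\mathrm e^{7/5}$. Repeating this leads to $q_3$. So for each $k$, the trajectories that visit $q_3$ after time $k$ form an open dense set.

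**Under the uniform sampler, $\Pr(\psi)=1$.** From any visit to $q_1$, a round with $t>2/3$ and $t'<1/12$ has probability at least $1/72$. It ends with $x<2\mathrm e^{-11/4}<\mathrm e^{-2}$.

In a round starting with $x\le\mathrm e^{-2}$, the edge to $q_3$ is disabled and $t,t'$ are independent and uniform. There $\log x$ performs a random walk with mean step $-1$. With some probability $\beta>0$, such a walk never exceeds its starting point. So at each visit to $q_1$, the conditional probability of $\psi$ is at least $\beta/72$. There are infinitely many visits, and Lévy's zero–one law gives $\Pr(\psi)=1$.

**Under another sampler, $\Pr(\psi)=0$.** Weight the enabled moves by positive continuous functions on $[0,1]$ that favor small $t$ and large $t'$, so that the walk has positive mean step. Almost surely there is then a limit state $(q_1,x)$ with $x\ge\mathrm e^{-2}$. The mode $q_3$ is reachable from it, so by fairness $q_3$ occurs infinitely often.

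Thus both the correspondence and the independence of the sampler fail. The cause is the common equilibrium $x=0$, whose states are not resolving.

## 8 Conclusion

For resolving automata, the correspondence between a hybrid automaton and its Markov chain approximation holds for all ω-regular specifications. On a ball, this covers an open dense set of live automata in every dimension. For specifications over modes, it also covers a residual set of smooth automata with Morse–Smale modes, and so a residual set of all smooth automata with at most two variables. On the open dense set of live automata, simulations of length $O(\log(N/\alpha))$ suffice for a test with $N$ samples and error $\alpha$.

Some questions remain. For $n\ge3$ we have no genericity result for automata that are not live and have a mode that is not Morse–Smale. In the Morse–Smale case we have treated neither thresholds nor rates of convergence. For practical use, it would also be valuable to extract the constants of Theorem 2 from a given model.
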